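# Active Exploration in Markov Decision Processes at the Cover Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active exploration in a known Markov decision process (MDP). A learner follows one trajectory of $n$ steps and estimates the mean of a noisy signal at every state, without knowing the noise levels. Tarbouriech and Lazaric (2019) obtained regret $\widetilde O(n^{-1/3})$ when all policies are ergodic and reversible, with constants set by the slowest policy. We show that the problem is governed by the *cover time* $C$, the least expected time needed to visit every state once. In any communicating MDP with noise of bounded kurtosis, our algorithm has a mean-squared error within a factor $1+\widetilde O((C/n)^{2/3})$ of the asymptotic optimum. We also obtain relative regret $\widetilde O(\sqrt{C/n})$ with high probability for every monotone norm of the errors, including the error of the worst state. Both rates are optimal in the worst case up to logarithms, and a budget of order $C$ is necessary in *every* MDP.

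## 1 Introduction

*Active exploration* in an MDP is the task of steering a trajectory so that the observations gathered along it describe all states accurately. Noisy states need more samples than quiet ones, as in the multi-armed bandit (MAB) version of the problem (Antos et al., 2010; Carpentier et al., 2011). In an MDP, the learner must also travel to a state before sampling it.

Tarbouriech and Lazaric (2019) formulated this problem and proved that their algorithm FW-AME approaches the best stationary allocation at rate $\widetilde O(n^{-1/3})$. They observed that this allocation may mix too slowly to be useful on a finite budget, and proposed a heuristic remedy. They left open the optimal rate and the need for ergodicity.

In this paper, we ask how large the budget must be in a given MDP. With $S$ states and diameter $D$, paying for a separate trip to each state costs $DS$ steps. The cover time $C$ is never larger, and it is often much smaller:

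| MDP | Order of $DS$ | Order of $C$ |
|---|---|---|
| Path with deterministic moves | $S^2$ | $S$ |
| Square grid with deterministic moves | $S^{3/2}$ | $S$ |
| All transition probabilities of order $1/S$ | $S^2$ | $S\log S$ |

Our results are the following: **1)** we construct, by semidefinite programming, shortcuts that let the learner realize any stationary allocation once the budget exceeds $C$ by logarithmic factors, **2)** we derive a learning algorithm with optimal rates in terms of $C$, without ergodicity or reversibility, **3)** we extend the guarantee to all monotone norms of the errors, **4)** we prove lower bounds, one of which holds for each MDP separately. In the three examples above, polylogarithmically many steps per state suffice for a near-optimal allocation.

**Related work.** Cheung (2019) optimizes Lipschitz concave functions of the visit frequencies in communicating MDPs. For smooth objectives the rate is $\widetilde O(n^{-1/2})$, with a constant that grows with $D\sqrt{SA}$ and the Lipschitz constant. The estimation loss, however, is not Lipschitz. Tarbouriech et al. (2020) and Gu et al. (2026) obtain $\widetilde O(n^{-1/3})$ for smooth surrogates of the error in estimating the dynamics. Tarbouriech et al. (2021) collect prescribed samples at a cost of about $D$ steps each. These four works allow unknown dynamics, for which a bound in terms of $C$ is impossible (Sect. 4). Mutný et al. (2023) treat experiment design with resets, and Aznag et al. (2023) treat $\ell_p$ losses in MAB. We know of no earlier regret bound for this problem in terms of the cover time.

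Our tracking result is a controlled analogue of the comparison between blanket and cover times of a random walk (Winkler and Zuckerman, 1996; Ding et al., 2012). Several ingredients come from elsewhere. Chen et al. (1999) speed up a chain by giving it memory. Jinnai et al. (2019) add options to shorten the cover time of a random walk. Ghosh et al. (2008) minimize effective resistance by convex programming. The dyadic decomposition in Lem. 1 is the classical Rademacher–Menshov device.

## 2 Preliminaries

**Active exploration in MDPs.** The MDP has a set $\mathcal S$ of $S\ge2$ states, $A$ actions and transition kernel $p$. The initial state is arbitrary. At step $t$ the learner observes an independent draw $x_t\sim\nu(s_t)$, plays $a_t$ and moves to $s_{t+1}\sim p(\cdot|s_t,a_t)$. The law $\nu(s)$ has unknown mean $\mu(s)$ and variance $\sigma^2(s)$. We write $T_n(s)=\sum_{t\le n}\mathbb I\{s_t=s\}$.

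The diameter $D$ is the largest, over pairs of states, of the least expected time to go from one to the other. The cover time $C$ is the largest, over initial states, of the least expected number of transitions needed to visit all states. Policies may depend on the history. We have $\max\{D,S-1\}\le C\le DS$.

**Assumption 1.** *The kernel $p$ is known and $D<\infty$.*

**Assumption 2.** *Some variance is positive, and the learner is given $\kappa\ge1$ such that $\mathbb E_{x\sim\nu(s)}(x-\mu(s))^4\le\kappa\sigma^4(s)$ for all $s$.*

Let $\Lambda$ be the set of stationary state-action distributions, that is, the distributions $\lambda$ satisfying
$$\eta_\lambda(s):=\sum_a\lambda(s,a)=\sum_{s',a}p(s|s',a)\lambda(s',a)\qquad\forall s.$$
Let $\lambda^{\rm u}\in\Lambda$ maximize $\min_s\eta_\lambda(s)$. We denote its state marginal by $\eta^{\rm u}$ and the maximal value by $1/\varphi$.

Fix a norm that is *monotone*, meaning that $0\le z\le z'$ implies $\|z\|\le\|z'\|$. For weights $w\ge0$ on the states, define
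$$\mathcal L_w(\eta)=\big\|\big(w(s)/\eta(s)\big)_s\big\|,\qquad \mathcal L_w^\star=\min_{\lambda\in\Lambda}\mathcal L_w(\eta_\lambda).$$
Here $0/0=0$, and the loss is infinite if $w(s)>0=\eta(s)$ for some $s$. We drop the subscript when $w=\sigma^2$, and write $\eta^\star$ for an optimal marginal. The *relative regret* is
$$\rho_n=\mathcal L(T_n/n)/\mathcal L^\star-1 .$$
The *average loss* uses $\|z\|=\frac1S\sum_s|z(s)|$. In that case $\mathcal L^\star\rho_n$ is the regret bounded in Thm. 1 of Tarbouriech and Lazaric (2019). It is a proxy for the normalized mean-squared error of the final estimates,
$$\mathrm{MSE}_n=\frac nS\sum_s\mathbb E\big(\widehat\mu(s)-\mu(s)\big)^2 .$$
The *worst-state loss* uses the maximum norm.

Throughout, $\delta\in(0,1)$, $L=\log(4S^2n^3/\delta)$ and $\mathrm{sp}(f)=\max f-\min f$. The notation $O$ hides absolute constants, and $\widetilde O$ also hides powers of $\log(Cn/\delta)$. We treat convex programs as solved exactly.

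**Technical tools.** We use two standard inequalities, whose proofs are recalled in App. A. For the first, consider a continuous-time jump process with finitely many jump types and bounded predictable rates. For a function $g$ of the type, let $\Sigma[g]$ be the sum of $g$ over the jumps so far. Let $Q[g]$ be its compensator, the sum over types of $g$ times the integrated rate.

**Proposition 1.** *If $\alpha>0$ and $|\alpha g|\le1$, then with probability at least $1-2e^{-L}$, at all times,*
$$\big|\Sigma[g]-Q[g]\big|\le\alpha Q[g^2]+L/\alpha .$$

The second concerns the median-of-means estimator of a variance.

**Proposition 2.** *Let $B=\lceil8L\rceil$. Split $N\ge2B$ independent draws from $\nu(s)$ into $B$ blocks of $\lfloor N/(2B)\rfloor$ pairs $(x,x')$. Let $w(s)$ be the median of the block averages of $(x-x')^2/2$. With probability at least $1-e^{-L}$,*
$$|w(s)-\sigma^2(s)|\le12\sigma^2(s)\sqrt{\kappa L/N}.$$

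## 3 The Finite-Budget Case

We first build shortcuts from the dynamics alone. We then use them to track a given allocation, and finally we learn the allocation.

### 3.1 A Network of Shortcuts

An *option* $o$ is a policy that starts at a state $s_o$ and runs for a fixed number $\ell_o\ge1$ of steps. Let $p_o$ be the law of its final state and $p_of$ the mean of $f$ under that law. A *circulation* is a finite family of weights $\psi_o\ge0$ such that
$$\sum_o\psi_o\big(p_of-f(s_o)\big)=0\qquad\text{for all }f:\mathcal S\to\mathbb R .$$
It is a *unit* circulation if $\sum_o\psi_o\ell_o=1$. Every $\lambda\in\Lambda$ is a unit circulation of one-step options. Define
$$\mathcal G_\psi f(s)=\sum_{o:\,s_o=s}\psi_o\big(p_of-f(s)\big),\qquad \mathcal E_\psi(f)=\frac12\sum_{o,s'}\psi_o\,p_o(s')\big(f(s')-f(s_o)\big)^2 .$$
Applying the circulation property to $f$ and $f^2$ gives
$$\langle\mathbf 1,\mathcal G_\psi f\rangle=0,\qquad \mathcal E_\psi(f)=-\langle f,\mathcal G_\psi f\rangle.\tag{1}$$

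A *$K$-network* is a unit circulation whose options have length at most $K$ and which satisfies
$$\mathrm{sp}(f)^2\le K\,\mathcal E_\psi(f)\qquad\text{for all }f.\tag{2}$$
In electrical terms, all effective resistances are at most $K$. Since the energy $\mathcal E_\psi$ is additive in $\psi$, inequality (2) survives the addition of any other circulation, however slowly that circulation mixes.

**Lemma 1.** *There is a $K$-network with $K\le32\,C\log_2^2(4C)$. One can be found by solving $O(\log(2C))$ semidefinite programs of size polynomial in $S$, $A$ and $C$, without knowing $C$. Moreover, $\varphi\le8C$.*

### 3.2 Tracking an Allocation

Alg. 1 gives each state a clock, which runs only while the learner is choosing a move in that state. The learner follows the policy associated with $\lambda$. Once a state has received almost all of its share, the network is switched on at that state. The clocks are simulated internally and consume no budget.

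> **Algorithm 1:** Track$(\lambda,\theta,\tau)$, given a $K$-network $\psi$
>
> Set $\epsilon=\sqrt{KL/(\theta\tau)}$, $u_0=(1-18\epsilon)\tau$, and $u(s)=0$ for all $s$.
>
> **While** fewer than $\tau$ steps have been taken, let $s$ be the current state. Increase $u(s)$ at unit speed until one of the following independent Poisson alarms rings.
> - *Regular move*, at rate $\lambda(s,a)$ for each $a$: keep the current observation and play $a$.
> - *Detour*, at rate $\theta\psi_o\mathbb I\{u(s)\ge u_0\}$ for each $o$ with $s_o=s$: execute $o$, stopping early if the $\tau$ steps run out.

Let $N(s)$ be the number of observations kept at $s$.

**Lemma 2.** *Let $\lambda\in\Lambda$ and $\theta\in(0,1]$. Suppose that $\epsilon\le1/72$ and $\tau\eta_\lambda(s)\ge L$ for all $s$. With probability at least $1-(S^2+S+2)e^{-L}$, when Alg. 1 stops we have, for all $s$,*
$$(1-18\epsilon)\tau\le u(s)\le(1+12\epsilon)\tau,\tag{3}$$
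$$|N(s)-\tau\eta_\lambda(s)|\le18\epsilon\,\tau\eta_\lambda(s)+3\sqrt{L\tau\eta_\lambda(s)}.\tag{4}$$

No mixing property of $\lambda$ enters this statement.

### 3.3 Learning Algorithm

Alg. 2 runs episodes of doubling length. Each episode tracks the allocation that is optimal for the latest variance estimates, mixed with a small amount of $\lambda^{\rm u}$.

> **Algorithm 2:** Cover-AME
>
> **Input:** $n,\delta,\kappa$. Compute $\lambda^{\rm u}$ and the network of Lem. 1.
>
> Set $m=2600\kappa L$, $\Delta=\lceil72^3KL+64m\varphi\rceil$ and $w_0\equiv1$. Let $\bar k$ be the largest integer with $n2^{-\bar k-1}\ge\Delta$.
>
> **For** $k=0,\dots,\bar k$, with $\tau_k=\lfloor n2^{k-\bar k-1}\rfloor$:
> 1. Compute $\widehat\lambda_k\in\arg\min_{\lambda\in\Lambda}\mathcal L_{w_k}(\eta_\lambda)$.
> 2. Run Track$(\lambda_k,\theta_k,\tau_k)$ with $\lambda_k=(1-\xi_k)\widehat\lambda_k+\xi_k\lambda^{\rm u}$.
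> 3. Compute $w_{k+1}$ by Prop. 2 from the observations kept in this episode. If some state has fewer than $m/2$ of them, or all estimates vanish, set $w_{k+1}\equiv1$.
>
> Spend any remaining steps arbitrarily.

The final estimate is $\widehat\mu(s)=\sum_{k\ge1}(\tau_k/n')\,\bar x_k(s)$. Here $n'=\sum_{k\ge1}\tau_k$, and $\bar x_k(s)$ averages the observations kept at $s$ in episode $k$. For statements about $\mathrm{MSE}_n$ only, we adopt Asm. 1 of Tarbouriech and Lazaric (2019), which grants one initial observation per state. Its sole use is to replace an empty average.

The condition $n\ge4\Delta$ below amounts to a budget of $\widetilde O(C+\kappa\varphi)$, which is at most $\widetilde O(\kappa C)$.

**Theorem 1.** *Consider the average loss, and let $\theta_k=(KL/\tau_k)^{1/3}$ and $\xi_k=m\varphi/\tau_k$. Under Asm. 1 and 2, if $n\ge4\Delta$, then Cover-AME satisfies*
$$\frac{\mathrm{MSE}_n}{\mathcal L^\star}-1\le\widetilde O\left(\Big(\frac Cn\Big)^{2/3}+\frac{\kappa\varphi}n\right),$$
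*and, with probability at least $1-\delta$,*
$$\rho_n\le\widetilde O\left(\sqrt{\frac Dn}+\Big(\frac Cn\Big)^{2/3}+\frac{\kappa\varphi}n\right).$$

**Sketch of the proof.** In an episode of length $\tau$, the clocks deviate from their target by a relative amount $\epsilon\approx\sqrt{C/(\theta\tau)}$. The second-order part of the loss is therefore about $\epsilon^2$. By duality, the first-order part is a centered martingale plus the cost of suboptimal moves. Detours have intensity $\theta$ and are active on a fraction $O(\epsilon)$ of each clock, so they cost about $\theta\epsilon$. The choice $\theta=\epsilon$ balances the two terms. The martingale contributes $\sqrt{D/\tau}$ with high probability and nothing in expectation. The full proof is in App. B.

A different tuning covers losses that are not smooth (App. C).

**Theorem 2.** *Consider any monotone norm, and let $\theta_k=1$ and $\xi_k=\sqrt{m\varphi/\tau_k}$. Under Asm. 1 and 2, if $n\ge4\Delta$, then with probability at least $1-\delta$ Cover-AME satisfies*
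$$\rho_n\le O\big(\sqrt{\Delta/n}\big)=\widetilde O\left(\sqrt{\frac{C+\kappa\varphi}n}\right).$$
*The constants do not depend on the norm.*

**Remark (rate).** Tarbouriech and Lazaric (2019) assume bounded observations, which satisfy Asm. 2 for some finite $\kappa$. If no such value is known, one may run Cover-AME with $\kappa=n^{1/4}$. On every fixed instance of their setting, and for large $n$, Thm. 1 then improves $\widetilde O(n^{-1/3})$ to $\widetilde O(n^{-1/2})$. It also gives $\widetilde O(n^{-2/3})$ for the excess mean-squared error.

**Remark (problem-dependent constants).** The bound for FW-AME depends on the smallest spectral gap over all policies, and on a lower bound on $\eta^\star$ supplied by the user. Neither appears here, nor does the number of actions. For bounded $\kappa$, a budget of $\widetilde O(C/\varepsilon^{3/2})$ brings the mean-squared error within a factor $1+\varepsilon$ of $\mathcal L^\star$, whatever the variances.

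## 4 The Lower Bounds

The cover time is a necessary budget in each MDP.

**Proposition 3.** *In every communicating MDP, if $n\le C/2$, there is an initial state from which any learner misses some state with probability at least $1/2$. If all variances are positive, then $\rho_n=\infty$ on that event.*

Together with Thm. 2, this determines for every MDP the budget needed to guarantee $\rho_n\le1$ with high probability from any start. For bounded kurtosis, it is $C$ up to logarithmic factors.

The exponents are also optimal in the worst case, even when the variances are known and $C$ is much larger than $D$.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $I\ge1$, $d\ge4$ and $n\ge c_2Id$ be integers. For each statement below, there is an MDP with $D\le d+1$, $C\le4Id$ and Gaussian observations of known variances in which it holds.*

*(a) For the average loss, every learner and estimator satisfy $\sup_\mu\mathrm{MSE}_n/\mathcal L^\star\ge1+c_1(Id/n)^{2/3}$.*

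*(b) For the worst-state loss, every learner satisfies $\mathbb E\min\{\rho_n,1\}\ge c_1\sqrt{Id/n}$.*

**Remark (fluctuations).** The term $\sqrt{D/n}$ in Thm. 1 is needed even for ergodic reversible chains. Take two states and one action, with only one state noisy, and let each transition land in that state with probability $1/D$, where $D\ge2$. Its count is binomial, so for $n\gg D$ it falls short of its mean by a relative amount of order $\sqrt{D/n}$ with constant probability.

**Remark (stationary policies).** On a path, a stationary policy that connects all states is a birth-and-death chain. If $f_i$ is its stationary flow from $i$ to $i+1$, a round trip between the endpoints takes $\sum_i1/f_i\ge2(S-1)^2$ steps on average, while $C\le2S$. This limits any method that returns a single stationary policy, such as the faster-mixing heuristic of Tarbouriech and Lazaric (2019).

**Remark (known dynamics).** Consider the classical combination lock: a cycle in which one action at each state advances and all others return to the first state. Here $C=S-1$. If the correct actions are unknown and uniformly random, a learner makes at least $(A-1)/2$ mistakes on average at state $i<S$, each costing $i$ steps. It therefore needs $\Omega(S^2A)$ steps on average to reach the last state.

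## 5 Conclusion and Extensions

In a known MDP with noise of bounded kurtosis, allocating samples near-optimally takes only logarithmically longer than visiting every state once. Three questions remain: *(1)* We have not optimized the constants or the logarithms, and we do not know whether a budget of $O(C)$ suffices; *(2)* The budget threshold is optimal in each MDP, but the rates are optimal only in the worst case, and some MDPs allow faster ones; *(3)* It would be useful to know how accurate an approximate model must be for the cover-time guarantee to persist.

## References

Antos, A., Grover, V., and Szepesvári, C. (2010). Active learning in heteroscedastic noise. *Theoretical Computer Science*, 411.

Aznag, A., Cummings, R., and Elmachtoub, A. N. (2023). An active learning framework for multi-group mean estimation. In *NeurIPS*. arXiv:2505.14882.

Carpentier, A., Lazaric, A., Ghavamzadeh, M., Munos, R., and Auer, P. (2011). Upper-confidence-bound algorithms for active learning in multi-armed bandits. In *ALT*.

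Chen, F., Lovász, L., and Pak, I. (1999). Lifting Markov chains to speed up mixing. In *STOC*.

Cheung, W. C. (2019). Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466.

Ding, J., Lee, J. R., and Peres, Y. (2012). Cover times, blanket times, and majorizing measures. *Annals of Mathematics*, 175.

Ghosh, A., Boyd, S., and Saberi, A. (2008). Minimizing effective resistance of a graph. *SIAM Review*, 50.

Gu, X., Mitra, U., and Javidi, T. (2026). κ-Explorer: Minimax active model estimation in MDPs. arXiv:2602.20404.

Jinnai, Y., Park, J. W., Abel, D., and Konidaris, G. (2019). Discovering options for exploration by minimizing cover time. In *ICML*.

Mutný, M., Janik, T., and Krause, A. (2023). Active exploration via experiment design in Markov chains. In *AISTATS*.

Tarbouriech, J. and Lazaric, A. (2019). Active exploration in Markov decision processes. In *AISTATS*. arXiv:1902.11199.

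Tarbouriech, J., Shekhar, S., Pirotta, M., Ghavamzadeh, M., and Lazaric, A. (2020). Active model estimation in Markov decision processes. In *UAI*.

Tarbouriech, J., Pirotta, M., Valko, M., and Lazaric, A. (2021). A provably efficient sample collection strategy for reinforcement learning. In *NeurIPS*.

Winkler, P. and Zuckerman, D. (1996). Multiple cover time. *Random Structures & Algorithms*, 9.

## A Proofs

**Proof of Proposition 1.** The process $\exp(\alpha\Sigma[g]-Q[e^{\alpha g}-1])$ is the exponential martingale of the jump process, and it starts at 1. By Ville's inequality it stays below $e^L$ with probability at least $1-e^{-L}$. Use $e^z-1\le z+z^2$ for $|z|\le1$, and repeat with $-g$. ∎

**Proof of Proposition 2.** The variable $(x-x')^2/2$ has mean $\sigma^2(s)$ and variance at most $(\kappa+1)\sigma^4(s)/2\le\kappa\sigma^4(s)$. Each block has at least $N/(36L)$ pairs. By Chebyshev's inequality, each block average violates the stated bound with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-B/8}$. ∎

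**Proof of Lemma 1.** Choose $J\ge1$ with $2C\le2^J<4C$. From any state, run an optimal covering policy for exactly $2^J$ steps, acting arbitrarily once all states are visited. This defines a Markov kernel on $\mathcal S$. Draw $X_0$ from an invariant law of that kernel, and let $X_0,\dots,X_{2^J}$ be the resulting trajectory. Then $X_0$ and $X_{2^J}$ have the same law. By Markov's inequality, all states appear before time $2^J$ with probability at least $1/2$.

The expected state-action frequencies of these $2^J$ steps belong to $\Lambda$ and give each state mass at least $2^{-J-1}$. Hence $\varphi\le8C$.

For $0\le j<J$, $0\le i<2^{J-j}$ and each $s$ with $\mathbb P(X_{i2^j}=s)>0$, define an option of length $2^j$ from $s$. It draws a fictitious history from its conditional law given $X_{i2^j}=s$, and continues the covering policy from that history. Give it weight $\mathbb P(X_{i2^j}=s)/(J2^J)$. Then $\sum_o\psi_o\ell_o=1$. For each $j$, the sum defining a circulation telescopes to a multiple of $\mathbb E[f(X_{2^J})-f(X_0)]=0$. So $\psi$ is a unit circulation.

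Fix $f$. When the trajectory covers $\mathcal S$, it contains a maximizer and a minimizer of $f$. The time interval between them splits into at most $2J$ dyadic intervals. On this event, Cauchy–Schwarz gives
$$\mathrm{sp}(f)^2\le2J\sum_{j,i}\big(f(X_{(i+1)2^j})-f(X_{i2^j})\big)^2 .$$
Taking expectations yields $\frac12\mathrm{sp}(f)^2\le4J^22^J\mathcal E_\psi(f)$. Thus (2) holds with $K_J:=8J^22^J\le32C\log_2^2(4C)$.

For the computation, fix any $J$ and use one option $o$ for each starting state and each length $2^j$ with $j<J$. Let $y_o(i,s,a)\ge0$ stand for $\psi_o$ times the probability that $o$ plays $a$ in $s$ at its step $i$. These variables obey the linear flow equations of the MDP, with all initial mass at $s_o$. Conversely, any solution of those equations defines a weight and a Markov option by normalization.

Both $\psi_o$ and $\psi_op_o$ are linear in $y$. Being a unit circulation is therefore a linear constraint. For each pair $s,s'$, the requirement $K_J\mathcal E_\psi(f)\ge(f(s)-f(s'))^2$ for all $f$ is a linear matrix inequality. For the value of $J$ chosen above, summing the variables of our options over $i$ gives a feasible point. It suffices to try $J=1,2,\dots$ and stop at the first feasible program. ∎

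**Proof of Lemma 2.** For the analysis, complete the last move and let the process continue forever. In clock time it is a jump process. The type of a jump is its move $o$, regular or detour, together with its final state. The integrated rate of a regular move $(s,a)$ is $\lambda(s,a)u(s)$. That of a detour $o$ is $\theta\psi_o(u(s_o)-u_0)_+$.

Write $U=\max_su(s)$, $b=\lambda+\theta\psi$ and $H=K/\theta$. Then
$$\mathrm{sp}(f)^2\le H\mathcal E_b(f),\qquad K\le H=\epsilon^2\tau/L\le\epsilon\tau.\tag{5}$$

**Step 1 (all clocks reach $u_0$).** The set of states whose clocks diverge is nonempty. Almost surely, every transition of positive $b$-weight from such a state occurs infinitely often. Since rates are bounded, a state entered infinitely often also has a diverging clock. So no $b$-flow leaves this set. As $b$ is a circulation, none enters it either, and its indicator has zero energy. By (5), the set is $\mathcal S$.

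**Step 2 (the clocks then agree).** By (1) and (5), the kernel of $\mathcal G_b$ consists of the constants. Its range is therefore the whole space of vectors with zero sum. For $s\ne s'$, let $f$ solve $\mathcal G_bf=\mathbf 1_{s'}-\mathbf 1_s$. Then
$$\mathcal E_b(f)=f(s)-f(s')\le\mathrm{sp}(f)\le\sqrt{H\mathcal E_b(f)},$$
so $\mathcal E_b(f)\le H$ and $\mathrm{sp}(f)\le H$.

Let $g$ be the increment of $f$ across a jump. Then $|\Sigma[g]|\le H$ by telescoping, and $Q[g^2]\le2U\mathcal E_b(f)\le2HU$. Whenever $\min u\ge u_0$, (1) gives
$$Q[g]=\langle u,\mathcal G_\lambda f\rangle+\theta\langle u-u_0\mathbf 1,\mathcal G_\psi f\rangle=\langle u,\mathcal G_bf\rangle=u(s')-u(s).$$
Apply Prop. 1 with $\alpha=\epsilon/H$, for which $L/\alpha=\epsilon\tau$, to each unordered pair. We obtain
$$\mathrm{sp}(u)\le2\epsilon(U+\tau)\qquad\text{whenever }\min u\ge u_0.\tag{6}$$

**Step 3 (this happens within the budget).** The number of MDP steps used is $t=\Sigma[\ell]$. Since $\lambda$ and $\psi$ are unit circulations, $\min u\le Q[\ell]\le U+(U-u_0)_+$ and $Q[\ell^2]\le2HU$. Prop. 1 with the same $\alpha$ gives, at all times,
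$$|t-Q[\ell]|\le2\epsilon U+\epsilon\tau.\tag{7}$$
Consider the first instant at which $\min u=u_0$. By (6), $U\le2\tau$, and hence $U\le u_0+6\epsilon\tau$. By (7), $t\le u_0+17\epsilon\tau<\tau$. So Alg. 1 has not stopped yet, which proves the lower bound in (3).

When it stops, $t\le\tau+K\le(1+\epsilon)\tau$. Now (6) and (7) give $U\le\tau+4\epsilon(U+\tau)$. This implies $U\le2\tau$ and then $U\le(1+12\epsilon)\tau$.

**Step 4 (from clocks to counts).** Apply Prop. 1 to the indicator of a regular move from $s$, with $\alpha=\sqrt{L/(\tau\eta_\lambda(s))}$. Since $u(s)\le2\tau$, we get $|N(s)-\eta_\lambda(s)u(s)|\le3\sqrt{L\tau\eta_\lambda(s)}$, and (4) follows. The failure probabilities add up to $(S(S-1)+2+2S)e^{-L}$. ∎

**Proof of Proposition 3.** Suppose instead that from every state some policy covers $\mathcal S$ within $n-1$ transitions with probability above $1/2$. Restarting after each failure gives $C\le2(n-1)<C$, a contradiction. ∎

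## B Proof of Thm. 1

### B.1 Preliminaries

This subsection applies to both tunings. Let $N_k$ be the counts kept in episode $k$, and let $\eta_k,\widehat\eta_k$ be the state marginals of $\lambda_k,\widehat\lambda_k$. The definitions give
$$\epsilon_k\le\tfrac1{72},\quad\xi_k\le\tfrac18,\quad\tau_k\eta_k(s)\ge m,\quad\tau_k\le3\tau_{k-1},\quad\tau_1\le4\Delta,\quad\bar k\le L .$$
Also $n'\ge n/3$ and $n-n'\le4\Delta+\bar k$, so $n/n'=1+O(\Delta/n)$.

Given the past, the trajectory of an episode does not depend on that episode's observations. Prop. 2 therefore applies conditionally on the trajectory.

Let $\Omega$ be the event that Lem. 2, Prop. 2 and the two uses of Prop. 1 in Step 1 below succeed in every episode. Each episode contributes at most $(S^2+2S+6)e^{-L}\le4S^2e^{-L}$ to the failure probability, so $\mathbb P(\Omega^c)\le\delta/n^2$.

On $\Omega$, (4) gives $|N_k/(\tau_k\eta_k)-1|\le1/2$, and in particular $N_k\ge m/2$. Hence, coordinatewise and for $k\ge1$,
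$$(w_k-\sigma^2)^2\le\frac{m\,\sigma^4}{18N_{k-1}},\qquad\tfrac23\sigma^2\le w_k\le\tfrac43\sigma^2.\tag{8}$$
Finally, $T_n\ge\sum_{k\ge1}N_k$. The loss is nonincreasing, convex and homogeneous of degree $-1$, so
$$\mathcal L(T_n/n)\le\frac n{n'}\sum_{k\ge1}\frac{\tau_k}{n'}\,\mathcal L(N_k/\tau_k).\tag{9}$$

### B.2 Core of the proof

Fix an episode $k\ge1$ and drop its index. With the tuning of Thm. 1 we have $\epsilon=\theta$. Define
$$r(s)=\frac{w(s)}{S\,\widehat\eta(s)^2\,\mathcal L_w^\star},\qquad\omega(s)=r(s)\widehat\eta(s),$$
both equal to zero where $w$ vanishes. Then $\omega$ is a probability vector. First-order optimality of $\widehat\lambda$ gives $\langle r,\eta_{\lambda'}\rangle\le\langle r,\widehat\eta\rangle=1$ for all $\lambda'\in\Lambda$. Taking $\lambda'=\lambda^{\rm u}$ yields
$$\sum_sr(s)\le\varphi.\tag{10}$$

Work on $\Omega$, where $w$ and $\sigma^2$ have the same support. On that support, write $\sigma^2=(1+\beta)w$ and $y=N/(\tau\widehat\eta)$, and note that $y\ge1/4$. Let $\chi(y)=y+1/y-2=(y-1)^2/y$. Then
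$$\frac{1+\beta}y=(1+\beta)+(1-y)+\chi(y)+\beta\Big(\frac1y-1\Big)\le(1+\beta)+(1-y)+3\chi(y)+\frac{\beta^2}2 .$$
For $y^\star=\eta^\star/\widehat\eta$ we have $\langle\omega,y^\star\rangle\le1$ and
$$\frac{1+\beta}{y^\star}\ge2\sqrt{1+\beta}-y^\star\ge2+\beta-\beta^2-y^\star .$$
Averaging both displays against $\omega$ and subtracting gives
$$\frac{\mathcal L(N/\tau)-\mathcal L^\star}{\mathcal L_w^\star}\le\Big(1-\frac{\langle r,N\rangle}\tau\Big)+3\langle\omega,\chi(y)\rangle+\frac32\langle\omega,\beta^2\rangle.\tag{11}$$

**Step 1 (bound on the first-order term).** By linear programming duality, there is a function $h$ with
$$r(s)+\sum_{s'}p(s'|s,a)h(s')-h(s)\le1\qquad\text{for all }s,a.$$
Since $r\ge0$, the process $h(s_t)-t$ is a supermartingale under every policy. Optional stopping gives $\mathrm{sp}(h)\le D$, and $p_oh-h(s_o)\le\ell_o$ for every option. Define the cost of a move by
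$$g(o)=\ell_o-r(s_o)\mathbb I\{o\text{ is regular}\}-p_oh+h(s_o)\ \in[0,K+D].$$
By the circulation property, the $\lambda$-weighted cost of the regular moves is $1-\langle r,\eta\rangle\le\xi$. The $\psi$-weighted cost of the detours is 1. Since costs are nonnegative, (3) gives $Q[g]\le2\xi\tau+30\theta\epsilon\tau$. Prop. 1 with $\alpha=1/(K+D)$ then yields
$$\Sigma[g]\le4\xi\tau+60\epsilon^2\tau+(K+D)L .$$

Let $M$ be the sum of $h(s')-p_oh$ over the moves of the episode, where $s'$ is the final state of move $o$. The last move is completed virtually if it was cut short. There are at most $\tau$ moves, so $|M|\le D\tau$ and $M$ has mean zero given the previous episodes. Telescoping $h$ gives $\tau-\langle r,N\rangle\le\Sigma[g]+D-M$. Hence
$$1-\frac{\langle r,N\rangle}\tau\le-\frac M\tau+O\Big(\epsilon^2+\frac{\Delta+DL}\tau\Big).\tag{12}$$

To bound $M$, recall that $b=\lambda+\theta\psi$. By (1),
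$$\mathcal E_b(h)=\langle\max h-h,\mathcal G_bh\rangle\le D\sum_ob_o\ell_o\le2D .$$
The summands of $M$ have zero compensator, and their squares have compensator at most $2U\mathcal E_b(h)\le8D\tau$. Prop. 1 with $\alpha=\min\{1/D,\sqrt{L/(D\tau)}\}$ gives
$$|M|\le9\sqrt{D\tau L}+DL.\tag{13}$$

**Step 2 (bound on the second-order term).** Let $e=N/(\tau\eta)-1$, so that $|e|\le1/2$. Then
$$y=(1+e)(1-\xi)+(1+e)\,\xi\eta^{\rm u}/\widehat\eta .$$
The first summand is at least $1/4$ and lies within $|e|+\xi$ of 1. Since $\chi'\le1$,
$$\chi(y)\le4(|e|+\xi)^2+\tfrac32\,\xi\eta^{\rm u}/\widehat\eta .$$
We have $\langle\omega,\eta^{\rm u}/\widehat\eta\rangle=\langle r,\eta^{\rm u}\rangle\le1$. By (4), (10) and $\eta\ge\widehat\eta/2$,
$$\langle\omega,e^2\rangle\le648\epsilon^2+\frac{36L}\tau\sum_sr(s)\le648\epsilon^2+\xi .$$
Therefore $\langle\omega,\chi(y)\rangle=O(\epsilon^2+\Delta/\tau)$.

**Step 3 (bound on the variance error).** We restore the episode index. By (8), $\beta_k^2\le m/(8N_{k-1})\le1/4$. For $k=1$ this is already $O(\Delta/\tau_1)$. For $k\ge2$, the weights $w_k$ and $w_{k-1}$ are within a factor 2 of each other, so
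$$\frac{\omega_k}{\widehat\eta_{k-1}}=\sqrt{r_kr_{k-1}}\,\sqrt{\frac{w_k\,\mathcal L^\star_{w_{k-1}}}{w_{k-1}\,\mathcal L^\star_{w_k}}}\le r_k+r_{k-1}.$$
Using $N_{k-1}\ge\tau_{k-1}\widehat\eta_{k-1}/4$ and (10), we get $\langle\omega_k,\beta_k^2\rangle\le m\varphi/\tau_{k-1}=O(\Delta/\tau_k)$.

**Step 4 (summing over episodes).** Let
$$Z_k=\mathcal L^\star_{w_k}M_k\,\mathbb I\{\tfrac23\sigma^2\le w_k\le\tfrac43\sigma^2\}.$$
Insert Steps 1–3 into (11), and use $\sum_k\tau_k\epsilon_k^2=O((KL)^{2/3}n^{1/3})$. On $\Omega$, the right-hand side of (9) is at most
$$\mathcal L^\star\left(1+O\left(\Big(\frac{KL}n\Big)^{2/3}+\frac{L(\Delta+DL)}n\right)\right)-\frac n{n'^2}\sum_{k\ge1}Z_k.\tag{14}$$
By (13), the last term is $\mathcal L^\star\cdot O(\sqrt{DL/n}+DL^2/n)$.

On $\Omega$ every state is visited, whatever the start, so Prop. 3 implies $C<2n$. Terms of order $C/n$ are thus absorbed by $(C/n)^{2/3}$. Since $K=\widetilde O(C)$ and $D\le C$, the high-probability bound follows.

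**Step 5 (the mean-squared error).** The variables $(\bar x_k(s)-\mu(s))\mathbb I\{N_k(s)>0\}$ are martingale differences in $k$. Given the past and the trajectory of episode $k$, their second moment is $\sigma^2(s)/N_k(s)$ when $N_k(s)>0$. The initial observation is independent of everything else. Its total weight is at most 1, and is zero on $\Omega$. Since $\frac1S\sum_s\sigma^2(s)\le\mathcal L^\star$, we obtain
$$\mathrm{MSE}_n\le\mathbb E\Big[\mathbb I_\Omega\,\frac n{n'}\sum_{k\ge1}\frac{\tau_k}{n'}\mathcal L(N_k/\tau_k)\Big]+2n\mathcal L^\star\,\mathbb P(\Omega^c).$$
Apply (14) inside the expectation. Each $Z_k$ has mean zero and satisfies $|Z_k|\le\frac43\mathcal L^\star D\tau_k$. Hence
$$|\mathbb E[Z_k\mathbb I_\Omega]|=|\mathbb E[Z_k\mathbb I_{\Omega^c}]|\le\tfrac43\mathcal L^\star D\tau_k/n^2 .$$
These contributions and the term $2n\mathcal L^\star\mathbb P(\Omega^c)$ add up to $O(\mathcal L^\star D/n)$, which proves the bound on $\mathrm{MSE}_n$. ∎

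## C Proof of Thm. 2

We work on $\Omega$, which here needs only Lem. 2 and Prop. 2. Let $R_k=\mathcal L(N_k/\tau_k)/\mathcal L^\star$. Fix $k\ge1$, drop the index, and set $\underline\eta=\xi/\varphi=m/(\xi\tau)$.

We have $\eta\ge(1-\xi)\widehat\eta+\underline\eta$ and
$$3\sqrt{L\tau\eta}\le\xi\tau\eta+\frac{9L}{4\xi}\le\xi\tau\eta+\frac{\tau\underline\eta}{1000}.$$
So (4) gives
$$N/\tau\ge(1-18\epsilon-2\xi)\big(\widehat\eta+\underline\eta/2\big),\tag{15}$$
where the first factor is at least $1/2$. By (8), $\mathcal L(\widehat\eta)\le\frac32\mathcal L_w^\star\le2\mathcal L^\star$. Hence $R_k\le4$ for every $k\ge1$.

Now let $k\ge2$ and $z=(\sqrt w-\sigma)^2$. By (8), $z\le m\sigma^2/(18N_{k-1})$. Monotonicity of the norm gives
$$\frac{\|z\|}{\underline\eta}\le\frac{m\,R_{k-1}\mathcal L^\star}{18\,\tau_{k-1}\,\underline\eta}\le\xi\mathcal L^\star .$$
By Cauchy–Schwarz, coordinatewise,
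$$\frac{\sigma^2}{\widehat\eta+\underline\eta/2}\le\frac w{\widehat\eta}+\frac{2z}{\underline\eta},\qquad\frac w{(1-\xi)\eta^\star+\underline\eta}\le\frac{\sigma^2}{(1-\xi)\eta^\star}+\frac z{\underline\eta}.$$
The marginal $(1-\xi)\eta^\star+\xi\eta^{\rm u}$ is feasible. So the second inequality gives $\mathcal L_w^\star\le\mathcal L^\star/(1-\xi)+\xi\mathcal L^\star$. The first inequality and (15) then give
$$R_k\le\frac{(1-\xi)^{-1}+3\xi}{1-18\epsilon-2\xi}=1+O\big(\sqrt{\Delta/\tau_k}\big).$$
The last bound also holds for $k=1$, because $R_1\le4$ and $\tau_1\le4\Delta$. Substituting in (9) and using $\sum_k\sqrt{\tau_k}=O(\sqrt n)$ gives $\rho_n\le O(\sqrt{\Delta/n})$. ∎

## D Proof of Thm. 3

**Step 1 (the instance).** There is a hub, where the learner starts, and $I$ pairs of sites $(s_i,s_i')$. At the hub, the learner picks a site, reaches it with probability $1/d$, and otherwise stays at the hub. At a site, the action *wait* switches to the partner site with probability $q$ and otherwise stays put. Every other action returns to the hub. Thus $D\le d+1$ and $C\le2I(d+1)\le4Id$.

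Sites have variance 1 and the hub has variance 0. For both losses, the uniform distribution on the sites is feasible and optimal.

Let $\bar T=n/(2I)$ and $q=v/\bar T$. We take $v=(n/(Id))^{2/3}$ for part (a) and $v=n/(Id)$ for part (b). In both cases $q\le1/2$, and $v$ exceeds any fixed constant once $c_2$ is large.

**Step 2 (travel or imbalance).** Let $W$ be the number of steps at the hub, and $V_i$ the number of entries into pair $i$. Then $\mathbb EW=d\sum_i\mathbb EV_i$. Call a site *unbalanced* if $|T_n(s)/\bar T-1|\ge v^{-1/2}$, and let $F$ be the fraction of unbalanced sites.

Draw in advance the outcomes of the successive waits at each site. Let $Y_s(x)$ be the number of switches among the first $\lfloor x\rfloor$ outcomes at $s$. With $x_\pm=\bar T(1\pm2/\sqrt v)$, define
$$\mathcal B_i=\{Y_{s_i}(x_-)\ge v+\sqrt v\}\cap\{Y_{s_i'}(x_+)\le v\}.$$
The two binomials are independent, with means $v+O(\sqrt v)$ and variances of order $v$. By the Berry–Esseen theorem, $\mathbb P(\mathcal B_i)\ge c_0$ for an absolute constant $c_0>0$ when $v$ is large.

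We claim that on $\mathcal B_i$, either $V_i\ge\sqrt v$ or a site of pair $i$ is unbalanced. Suppose neither holds. The learner then waits at least $T_n(s_i)-V_i\ge x_-$ times at $s_i$, using $v\le\bar T$. It waits at most $x_+$ times at $s_i'$. So the switches out of $s_i$ exceed those out of $s_i'$ by at least $\sqrt v$. But switches alternate in direction during each stay in the pair, so this excess is at most $V_i$, a contradiction.

Taking expectations and summing over pairs, we get for every $\alpha>0$
$$\mathbb E\big[W/n+\alpha F\big]\ge c_0\min\big\{Id\sqrt v/n,\ \alpha/2\big\}.\tag{16}$$

**Step 3 (part (a)).** Give the site means independent standard Gaussian priors. Under any adaptive policy, and counting the initial observation, the posterior variance at site $s$ is $1/(T_n(s)+2)$. Let $y=(T_n+2)/\bar T$, let $\chi(y)=y+1/y-2$, and let $\mathrm{avg}$ denote the average over sites. The supremum over $\mu$ is at least the Bayes risk, so
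$$\sup_\mu\frac{\mathrm{MSE}_n}{\mathcal L^\star}\ge\mathbb E\,\mathrm{avg}\,\frac1y=1+\mathbb E\Big[\frac{W-4I}n+\mathrm{avg}\,\chi(y)\Big].$$
For $v\ge16$, an unbalanced site has $|y-1|\ge1/(2\sqrt v)$, and hence $\chi(y)\ge1/(5v)$. Also $Id\sqrt v/n=1/v$ and $4I/n\le v^{-3/2}$. By (16), the right-hand side is at least $1+c_0/(10v)-v^{-3/2}$. This proves (a) for large $c_2$.

**Step 4 (part (b)).** Let $y=T_n/\bar T$ and $x=1-\min y$, with the minimum taken over sites. Then $\rho_n=x/(1-x)$, so $x\le\min\{\rho_n,1\}$. Moreover,
$$0\le W/n=\mathrm{avg}(1-y)\le x,\qquad F/\sqrt v\le\mathrm{avg}|y-1|\le2\,\mathrm{avg}(1-y)_+\le2x .$$
Here $Id\sqrt v/n=v^{-1/2}$. Applying (16) with $\alpha=v^{-1/2}$ gives $\mathbb Ex\ge\frac{c_0}6\sqrt{Id/n}$. ∎
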